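\documentclass[10pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb,geometry}
\newtheorem{result}{Main Result}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\begin{frontmatter}

\title{Delay Universality: Classifying the Analytic Networks whose Local Dynamics can be Programmed by Time-Delays Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The interactions in real networks are time-delayed. An intrinsically stable network reaches the same equilibrium whatever its bounded delays are. Here we determine when, at the opposite extreme, delays can make a network behave arbitrarily near an equilibrium. We study discrete-time real-analytic networks with scalar elements in which each interaction, self-interactions included, can be given its own time-varying delay. Such a network is \emph{universal} at a fixed point if the return maps of its periodically delayed versions approximate, in the $C^1$ norm, every continuously differentiable map that acts on a block of consecutive states near this point and preserves it. The block can have any length. The network never changes: only the delays, whose size and period are unrestricted, depend on the target. We prove that a network is universal if and only if it is not an odd map in any elementwise coordinates and its Jacobian avoids six explicit obstructions, one of which involves Pisot numbers. It follows that, for almost all parameters, each fixed point of a $\tanh$ Cohen-Grossberg network with at least two neurons is locally intrinsically stable, locally monotone, or universal. For invertible networks with strictly monotone interactions and a globally attracting, linearly stable fixed point, we show that universality extends to the smallest invariant box around that point. In particular, we exhibit one contraction of the plane whose delayed versions approximate, on compact sets, every smooth map of every $\R^{2m}$ that fixes the origin.
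\end{abstract}

\end{frontmatter}

\section{Introduction}

A network is a collection of elements, such as neurons, genes, or processors, each of which changes its state in response to the others. A model of a network specifies how strongly these elements interact. It also specifies, often tacitly, when they interact. Signals take time to travel, and this time can change from one moment to the next. It is therefore natural to ask how much of a network's behavior belongs to its interactions and how much to its timing.

For some networks the timing is irrelevant in the long run. Bunimovich and Webb \cite{BW} introduced \emph{intrinsic stability}, which requires a nonnegative matrix of Lipschitz constants to have spectral radius less than one, and showed that it survives constant delays. Reber and Webb \cite{RW} showed that an intrinsically stable network converges to the same fixed point under all bounded time-varying delays. A continuous-time theory is given in \cite{LW}. For a linear map with matrix $A$ the condition is $\rho(|A|)<1$, which Chazan and Miranker \cite{CM} had shown to be necessary and sufficient for the convergence of all asynchronous iterations.

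Reber and Webb end their paper by asking whether delays can destabilize a network that is not intrinsically stable, and whether there are other kinds of intrinsic dynamics that withstand changes such as delays. Behind both questions is the problem of describing \emph{all} the dynamics that delays can produce in a given network.

The goal of this paper is to decide exactly when the answer, near a fixed point, is ``all dynamics that keep the point fixed.'' We work in the discrete-time model of \cite{RW}, with real-analytic networks of $n$ scalar elements. If the delays are periodic, and each period uses only the last $m$ states of the previous one, then these states evolve by a \emph{return map} of $\R^{nm}$. We call the network \emph{universal} if, for every $m$, return maps approximate every map that acts near the fixed point and preserves it.

We give a necessary and sufficient condition for universality in each $C^r$ norm, $r\ge1$ (see Main Result \ref{local}). The condition is mild. For almost all Cohen-Grossberg networks with $\tanh$ activation and $n\geq2$, it fails only where the network is locally intrinsically stable or locally monotone (see Main Result \ref{trichotomy}). In this local sense these are the only two kinds of intrinsic dynamics that such networks have. If the fixed point is globally attracting and linearly stable, and the network is invertible with strictly monotone interactions, then universality extends to a box that cannot be enlarged (see Main Result \ref{global}). Thus a single globally contracting two-neuron network can be made, by retiming alone, to contain a copy of any hyperbolic attractor in any Euclidean space.

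It is well known that a change of timing can alter stability \cite{Koz} and that delays can be used for control \cite{FS}. The closest approximation results that we know come from delay-based computing. A single delay equation can emulate a large neural network \cite{SY,Fit}, and neural delay equations with enough memory are universal approximators \cite{KK}. In those results the feedback gains or the vector field are chosen to suit the target. Here there is no real parameter to choose, since the map is given and the delays are integers. Training only the delays of a spiking network has been explored numerically in \cite{GS}. In spirit our classification is closest to Rousseau's description of the single operations that generate all operations on a finite set \cite{Rou}.

Our proofs borrow several ideas. That small Galois conjugates force discreteness is familiar from sets closed under a fixed extrapolation \cite{Pinch,FGH}. Our converse argument is modeled on the appearance of Pisot and Salem numbers in Meyer's theory and in the spectra of real numbers \cite{Meyer,AK}, and on the relation between Mahler measure and the number of values of integer polynomials (see \cite{BV}). The nonlinear argument uses Koenigs' linearization \cite{Milnor}, and extracts monomials by differentiating in a scale parameter, as in \cite{LLPS}.

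The paper is organized as follows. Section \ref{sec:2} defines delay programs and universality. Section \ref{sec:3} treats linear networks. Section \ref{sec:4} gives the classification of nonlinear networks and applies it to neural networks. Section \ref{sec:5} gives the global result. Section \ref{sec:6} explains how to check the hypotheses, and Section \ref{sec:7} lists open questions. The proofs are in the Appendix.

\section{Dynamical Networks and Delay Programs}\label{sec:2}

Throughout, $\rho(A)$ is the spectral radius of $A$ and $|A|$ is its entrywise absolute value. A \emph{box} is a product of intervals, which may be unbounded.

\begin{definition}\textbf{(Time-Delayed Dynamical Network)}
A \emph{dynamical network} is a real-analytic map $F:\R^n\to\R^n$. Given matrices $D^{(k)}=[d^{(k)}_{ij}]$ of nonnegative integers, its \emph{delayed version} is
\begin{equation}\label{delayed}
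x_i^{k+1}=F_i\Big(x_1^{k-d^{(k)}_{i1}},\dots,x_n^{k-d^{(k)}_{in}}\Big),\qquad k\ge0.
\end{equation}
\end{definition}

The network is \emph{intrinsically stable} on an invariant box if the matrix $[\sup|\partial F_i/\partial x_j|]$, with suprema over that box, has spectral radius less than one. Whether or not this holds, a fixed point $\x^*$ of $F$ is a constant solution of \eqref{delayed} for all delays. We write $\x^*_m=(\x^*,\dots,\x^*)\in\R^{nm}$.

\begin{example}\textbf{(Cohen-Grossberg Neural Networks)}
Our main example, as in \cite{RW}, is the network
\begin{equation}\label{CGN}
F_i(\x)=(1-\epsilon)x_i+\sum_{j=1}^nW_{ij}\tanh(x_j)+c_i,
\end{equation}
with decay rate $\epsilon\in\R$, weights $W\in\R^{n\times n}$, and inputs $\mathbf c\in\R^n$.
\end{example}

\begin{definition}\textbf{(Delay Program and Return Map)}
A \emph{delay program} with \emph{memory} $m\ge1$ and \emph{period} $p\ge m$ is a $p$-periodic sequence $D^{(k)}$ with $d^{(k)}_{ij}\le k+m-1$ for $0\le k<p$. Its \emph{return map} $R:\R^{nm}\to\R^{nm}$ is
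\[
R(\x^0,\x^{-1},\dots,\x^{1-m})=(\x^p,\x^{p-1},\dots,\x^{p+1-m}).
\]
\end{definition}

The delays of a program are bounded and do not depend on the state. After $\ell$ periods the last $m$ states are given by the iterate $R^\ell$.

\begin{example}
The linear network $F_1=F_2=4x_1-2x_2$ is unstable. Without delays it has $\x^1=(s,s)$ and $\x^2=(2s,2s)$ for some $s$. If on the third step both elements read $x_1$ with delay one, then $\x^3=\mathbf0$. This program has memory $1$, period $3$, and return map zero.
\end{example}

In general, delays let a network use its past as a place to store intermediate results.

\begin{definition}\textbf{(Terms)}
The sets $\cT_1^m,\dots,\cT_n^m$ are the smallest sets of functions on $\R^{nm}$ such that $\cT^m_i$ contains the \emph{variables} $x_i^0,\dots,x_i^{1-m}$, and contains $F_i(t_1,\dots,t_n)$ whenever $t_j\in\cT^m_j$ for all $j$. Members of $\cT_i^m$ are \emph{terms of type $i$}. Those of the second form are \emph{proper}.
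\end{definition}

\begin{proposition}\textbf{\emph{(Structure of Return Maps)}}\label{terms}
A map of $\R^{nm}$ is a return map with memory $m$ if and only if, for each $i$, its $m$ components belonging to the $i^{th}$ element are proper terms of type $i$.
\end{proposition}

\begin{definition}\textbf{(Delay Universality)}
Let $1\le r<\infty$. A network is \emph{$C^r$-universal} at a fixed point $\x^*$ if there is a compact box $U$, with $\x^*$ in its interior, such that the following holds for every $m$. Each $C^r$ map $g:U^m\to U^m$ with $g(\x^*_m)=\x^*_m$ is a limit in $C^r(U^m)$ of return maps with memory $m$.
\end{definition}

The box $U$ does not depend on $m$. The definition concerns the last $m$ states of each period, and the states in between need not lie in $U$.

\section{Linear Time-Delayed Networks}\label{sec:3}

The \emph{graph} of $A=[a_{ij}]\in\R^{n\times n}$ has an edge from $i$ to $j$ when $a_{ij}\neq0$. The \emph{weight} $a(w)$ of a walk $w$ is the product of the entries along it. A \emph{cycle} is a closed walk of positive length that repeats no vertex before it closes. Loops are cycles.

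Let $K\subset\R$ be the field generated by the cycle weights. Suppose $A$ is irreducible, and let $s_j$ be the weight of some walk from $1$ to $j$. Each nonzero entry of $\hat A=[s_ia_{ij}/s_j]$ is a quotient of weights of closed walks. So $\hat A$ has entries in $K$, and it has the same cycle weights as $A$.

\begin{definition}\textbf{(Pisot Type)}
An irreducible matrix $A$ is of \emph{Pisot type} if its cycle weights are algebraic integers and $\rho(|\sigma\hat A|)\le1$ for every field embedding $\sigma:K\to\mathbb C$ other than the inclusion.
\end{definition}

The number $\rho(|\sigma\hat A|)$ depends only on the cycle weights, so the choice of the $s_j$ is immaterial. The condition says that every other Galois conjugate of the network is intrinsically stable or on the boundary of being so. Irreducible integer matrices are of Pisot type.

\begin{definition}\textbf{(Exceptional Matrix)}
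The matrix $A$ is \emph{exceptional} if at least one of the following holds:
\begin{itemize}
\item[(E1)] $A$ is reducible;
\item[(E2)] $\rho(|A|)\le1$;
\item[(E3)] $1$ is an eigenvalue of $A$;
\item[(E4)] every cycle has positive weight;
\item[(E5)] the graph of $A$ is a single cycle;
\item[(E6)] $A$ is of Pisot type.
\end{itemize}
\end{definition}

\begin{theorem}\textbf{\emph{(Return Maps of Linear Networks)}}\label{linear}
Let $F(\x)=A\x$. If $A$ is not exceptional, then for every $m$ the return maps with memory $m$ are dense in $\R^{nm\times nm}$. If $A$ is exceptional, the return maps with memory $1$ are not dense in $\R^{n\times n}$.
\end{theorem}

\begin{example}\textbf{(The Arithmetic Obstruction)}
Let both rows of $A\in\R^{2\times2}$ equal $(2+t,-t)$, where $t>0$. None of (E1)--(E5) holds. Since $|2+\sigma t|+|\sigma t|\ge2$ for every $\sigma$, the return maps are dense exactly when $t$ is not an integer. Irrational weights can also be exceptional. If both rows equal $(\varphi^2,-\varphi^3)$, where $\varphi$ is the golden ratio, then the other conjugate has $\rho(|\sigma A|)=1/\varphi$, so (E6) holds.
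\end{example}

\section{Universality of Nonlinear Networks}\label{sec:4}

A nonlinear network has one further way of constraining its delayed versions, which is symmetry. By \emph{elementwise coordinates} at $\x^*$ we mean a map $h(\x)=(h_1(x_1),\dots,h_n(x_n))$, analytic near $\x^*$, with $h(\x^*)=\mathbf0$ and $h_i'(x_i^*)\ne0$ for all $i$.

\begin{definition}\textbf{(Odd Network)}
The network $F$ is \emph{odd} at $\x^*$ if $h\circ F\circ h^{-1}$ is an odd map near $\mathbf0$ for some elementwise coordinates $h$. It is \emph{odd to second order} if, for some such $h$, the Taylor series of $h\circ F\circ h^{-1}$ has no quadratic terms.
\end{definition}

\begin{result}\textbf{\emph{(Classification of Universal Networks)}}\label{local}
Let $\x^*$ be a fixed point of a real-analytic network $F$, and let $A=DF(\x^*)$.
\begin{itemize}
\item[(i)] $F$ is $C^1$-universal at $\x^*$ if and only if $A$ is not exceptional and $F$ is not odd at $\x^*$.
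\item[(ii)] For $2\le r<\infty$, $F$ is $C^r$-universal at $\x^*$ if and only if $A$ is not exceptional and $F$ is not odd to second order at $\x^*$.
\end{itemize}
\end{result}

The fixed point may be stable or unstable for the undelayed network. Because the approximation includes derivatives, structurally stable dynamics are reproduced exactly, up to conjugacy.

\begin{corollary}\textbf{\emph{(Realization of Hyperbolic Dynamics)}}\label{hyperbolic}
Suppose $F$ is $C^1$-universal at $\x^*$. Let $f$ be a $C^1$ diffeomorphism between open subsets of some $\R^N$, with a compact invariant hyperbolic set $\Lambda$. Then some return map of $F$ has a hyperbolic set on which it is topologically conjugate to $f|_\Lambda$. This set is an attractor if $\Lambda$ is.
\end{corollary}

Thus the delayed versions of one network contain horseshoes, solenoids of every dimension, and any finite number of coexisting stable cycles.

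\subsection{Application: Cohen-Grossberg Neural Networks}

\begin{result}\textbf{\emph{(Trichotomy for Neural Networks)}}\label{trichotomy}
Let $n\ge2$. For Lebesgue almost every $(\epsilon,W,\mathbf c)$, each fixed point $\x^*$ of the network \eqref{CGN} satisfies exactly one of the following, where $A=DF(\x^*)$:
\begin{itemize}
\item[(i)] $\rho(|A|)<1$;
\item[(ii)] $\rho(|A|)>1$, no entry of $A$ is zero, and every cycle has positive weight;
\item[(iii)] $F$ is $C^r$-universal at $\x^*$ for every finite $r\geq1$.
\end{itemize}
\end{result}

In case (i) the network is intrinsically stable on a small box around $\x^*$. In case (ii), reversing some coordinate axes makes all partial derivatives positive near $\x^*$, so every return map preserves an order near the fixed point. In case (iii), a property that is shared by all return maps and passes to $C^1$ limits holds for every $C^1$ map of $U^m$ that keeps the fixed point.

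\section{Global Universality of Stable Networks}\label{sec:5}

If a box $B$ satisfies $F(B)\subset B$, then no solution of \eqref{delayed} with initial history in $B$ ever leaves $B$. For the following networks, the range of the target map can be as large as this allows.

\begin{result}\textbf{\emph{(Universality on the Smallest Invariant Box)}}\label{global}
Let the real-analytic network $F$ be $C^r$-universal at $\x^*$. Suppose that
\begin{itemize}
\item[(a)] $\x^*$ is globally attracting for the undelayed network and $\rho(DF(\x^*))<1$;
\item[(b)] $F$ is injective and its Jacobian is everywhere invertible;
\item[(c)] each $\partial F_i/\partial x_j$ vanishes either everywhere or nowhere.
\end{itemize}
Then there is a smallest box $B$ that has $\x^*$ in its interior and satisfies $F(B)\subset B$, and this box is open. For every $m$ and every compact box $Z\subset\R^{nm}$ with $\x^*_m$ in its interior, each $C^r$ map $g:Z\to B^m$ with $g(\x_m^*)=\x_m^*$ is a limit in $C^r(Z)$ of return maps.
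\end{result}

The examples below use a test proved in Section \ref{sec:6}. Suppose each $F_i$ is a sum of functions of one variable, each row of $A$ has at least two nonzero entries, and $D^2F(\x^*)\ne0$. Then $F$ is not odd to second order.

\begin{example}\textbf{(Two Neurons)}
Reber and Webb illustrate their results with the network \eqref{CGN} in which $W_{21}=-W_{12}=\frac34$ and $W_{11}=W_{22}=0$. It is intrinsically stable for $\epsilon=\frac45$. Take instead $\epsilon=\frac35$ and $\mathbf c=(\frac3{10},-\frac34\tanh\frac12)$, so that $\x^*=(\frac12,0)$. Every Jacobian, and every average of Jacobians, has the form
\[
J=\begin{bmatrix}2/5&-s\\ t&2/5\end{bmatrix},\quad 0<s,t\le\tfrac34,\qquad
\|J\|_2=\sqrt{\tfrac4{25}+\tfrac14(s+t)^2}+\tfrac12|s-t|<0.93.
\]
The bound follows by convexity from the values at $s,t\in\{0,\frac34\}$. Since also $\det J>0$, conditions (a)--(c) hold. At the fixed point $\rho(|A|)=\frac25+\frac34\operatorname{sech}\frac12>1$, the two-cycle is negative, and the loop weight $\frac25$ is not an algebraic integer. So $A$ is not exceptional. As $\tanh''(\frac12)\ne0$, this contraction is $C^r$-universal for all $r$, and Main Result \ref{global} applies.
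\end{example}

\begin{example}\textbf{(A Contraction that Imitates every Map Fixing the Origin)}
Let
\[
F(x_1,x_2)=\Big(\tfrac35(x_1-x_2)+\tfrac1{10}(1-\cos x_1),\ \tfrac35(x_1+x_2)\Big).
\]
The linear part multiplies lengths by $3\sqrt2/5\approx0.85$, and the remainder has Lipschitz constant $\frac1{10}$. Hence (a)--(c) hold with $\x^*=\mathbf0$. Here $\rho(|A|)=\frac65$, the two-cycle is negative, and the loops have weight $\frac35$, so $F$ is $C^r$-universal for all $r$. If $B$ contains $[-\tau,\tau]^2$ then it contains $[-1.1\tau,1.1\tau]^2$, so $B=\R^2$. Every smooth map of every $\R^{2m}$ that fixes the origin is therefore a $C^r$ limit, on any compact set, of return maps of $F$.
\end{example}

\begin{example}\textbf{(Condition (b) cannot be Dropped)}
Let $F_2=x_1-x_2$ and $F_1=x_1-x_2+\kappa(1+\sin x_1-\cos x_1)$, with $\kappa>0$ small and rational. This network is $C^r$-universal at $\mathbf0$ and satisfies (c). It satisfies (a) because it is a small Lipschitz perturbation of a nilpotent linear map. However, adding $2\pi$ to a variable changes every term by a multiple of $2\pi$, so the approximation in Main Result \ref{global} fails for large $Z$.
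\end{example}

\section{Analytical and Computational Considerations}\label{sec:6}

Like intrinsic stability, universality is checked on the undelayed network. For $r\ge2$ only two derivatives at one point are needed. Translate so that $\x^*=\mathbf0$.\medskip

\emph{Step 1:} Check (E1), (E4), and (E5) on the signed graph of $A$. Check (E2) and (E3) by computing $\rho(|A|)$ and $\det(I-A)$.\medskip

\emph{Step 2:} Check (E6). One cycle whose weight is not an algebraic integer rules it out. An irreducible rational matrix is of Pisot type exactly when all its cycle weights are integers.\medskip

\emph{Step 3:} Let $F_i^{(2)}$ be the quadratic part of $F_i$. After rescaling, elementwise coordinates have the form $h_i(x)=x+b_ix^2+\cdots$. Comparing quadratic terms in $h\circ F=Ah+O(|\x|^3)$ shows that $F$ is odd to second order exactly when
\begin{equation}\label{quad}
F_i^{(2)}(\x)+b_i(A\x)_i^2=\sum_ja_{ij}b_jx_j^2\qquad\text{for all $i$ and $\x$}
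\end{equation}
has a solution $b\in\R^n$. This is a linear system in $b$. If $F_i$ is a sum of functions of one variable, the coefficient of $x_jx_l$ gives $b_ia_{ij}a_{il}=0$ for $j\ne l$. If this holds for all $i$ and every row of $A$ has two nonzero entries, then $b=0$, and \eqref{quad} forces $D^2F(\x^*)=0$. This proves the test used in Section \ref{sec:5}.

\section{Conclusion}\label{sec:7}

For analytic networks with scalar elements, we have listed every obstruction to programming the dynamics near a fixed point by delays. An intrinsically stable network can be modeled without its delays. For a universal network whose delays are unknown and unrestricted, the undelayed model places no $C^1$-closed constraint on the local return dynamics except the fixed point. This is so even when the network is a global contraction.

Several questions remain. We have not bounded the period needed for a given accuracy, or the sensitivity of a program to errors in the weights. Our programs let an element read an older value after a newer one, and we do not know the classification when signals must be read in order. The corresponding problems for vector-valued elements and for continuous time are also not addressed here.

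\section{Appendix}

\subsection{Appendix A}

We begin with Proposition \ref{terms}.

\begin{proof}
During its first period a program reads only states with time index at least $1-m$. By induction, $x_i^k$ is a proper term of type $i$ for $1\le k\le p$.

Conversely, let $nm$ proper terms be prescribed. List the proper terms that occur inside them, each after its own arguments, and devote one time-step to each. If the term is $F_i(t_1,\dots,t_n)$, then each $t_j$ is an initial value or an already computed value of the $j^{th}$ element. Choose $d_{ij}^{(k)}$ so that this value is read, and let the other elements use zero delays. In $m$ final steps, let every element evaluate its $m$ prescribed terms in the same way. No state before time $1-m$ is read, so this is a delay program.
\end{proof}

\subsection{Appendix B}

Next we prove Theorem \ref{linear}. Identify the terms of the linear network with row vectors, giving sets $V_i^m\subset\R^{nm}$. The sets $V_i=V_i^1$ are the smallest sets with
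\[
e_i\in V_i\qquad\text{and}\qquad\sum_ja_{ij}V_j\subset V_i,
\]
where $e_i$ is the $i^{th}$ standard basis vector. Write $j(w)$ for the last vertex of a walk $w$. A walk of length zero has weight $1$. Each $v\in V_i$ is a finite sum of vectors $a(w)e_{j(w)}$ over walks from $i$. In particular, its coordinate $v_i$ is a sum of products of cycle weights. A diagonal similarity of $A$ conjugates all return maps, so for irreducible $A$ we may assume $A=\hat A$.

\begin{lemma}\textbf{\emph{(The Six Obstructions)}}\label{obstruct}
If $A$ is exceptional, some $V_i$ is not dense in $\R^n$.
\end{lemma}

\begin{proof}
Under (E1) some $j$ cannot be reached from some $i$, and $v_j=0$ for all $v\in V_i$. Assume now that $A$ is irreducible, and let $v\in V_i$.

Under (E2) there is a positive vector $\pi$ with $|A|\pi\le\pi$. Induction gives $\sum_j|v_j|\pi_j\le\pi_i$, so $|v_i|\le1$. Under (E3), if $A\xi=\xi\ne0$, induction gives $v\xi=\xi_i$. Under (E4) we have $v_i\ge0$. Under (E5), $v_i$ is zero or a power of the cycle weight.

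Under (E6), $v_i$ is an algebraic integer of the number field $K$. The argument for (E2), applied to $\sigma A$, gives $|\sigma v_i|\le1$ for every other embedding $\sigma$. A bounded interval contains only finitely many such numbers.
\end{proof}

For the rest of this subsection $A$ is not exceptional. We fix $i$ and write $V=V_i$. The letter $C$ denotes constants depending only on $A$ and on fixed choices, and $|\cdot|$ is the Euclidean norm on vectors.

A set of walks is \emph{prefix-free} if none of them is an initial segment of another. If $P$ is a prefix-free set of walks from $i$, of length at most $\ell$, then induction on $\ell$ gives
\begin{equation}\label{subst}
c_P+\sum_{w\in P}a(w)V_{j(w)}\subset V.
\end{equation}
Here $c_P$ is the sum of $a(w')e_{j(w')}$ over the walks $w'$ of length $\ell$ from $i$ that have no initial segment in $P$. Thus $|c_P|\le C^\ell$.

Since (E1) and (E5) fail, some vertex has two outgoing edges. So there are closed walks $u,u'$ at $i$, neither an initial segment of the other. The walks $uu'$ and $u'u$ are distinct, and have the same length and the same weight $\gamma\ne0$. Applying \eqref{subst} to their $2^k$ concatenations with $k$ factors gives
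\begin{equation}\label{sums}
c_k+\gamma^k(\underbrace{V+\dots+V}_{2^k})\subset V,\qquad |c_k|\le C^k.
\end{equation}
We will use most of these summands to come within a bounded distance of a target, and the rest to correct the error.

\begin{lemma}\textbf{\emph{(Coarse Approximation)}}\label{coarse}
There is a constant $C_0$ such that each $y\in\R^n$ lies within $C_0$ of a sum of $N$ elements of $V-e_i$, for every integer $N\ge C_0\log(2+|y|)$.
\end{lemma}

\begin{proof}
We first show that $V\xi$ is unbounded above for each column vector $\xi\ne0$. Take a closed walk at $i$ that meets a negative cycle. Either this walk has negative weight, or it does once the cycle is inserted. By \eqref{subst}, if $V\xi$ is bounded above then it is bounded. By \eqref{subst} and irreducibility, every $V_j\xi$ is then bounded. The vector $\Delta$ of the diameters of these sets satisfies $\Delta\ge|A|\Delta$. Multiplying by a positive left eigenvector of $|A|$, and using $\rho(|A|)>1$, gives $\Delta=0$. Since $e_j$ and $e_jA$ both lie in $V_j$, we get $A\xi=\xi$. Hence $\xi=0$.

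Next, the numbers $(|A|^\ell)_{ii}$ are unbounded. So for some $\ell$, the closed walks at $i$ of length $\ell$ and of one sign have total weight $\lambda_0$ with $|\lambda_0|>1$. By \eqref{subst}, a map $v\mapsto c+\lambda_0v$ sends $V$ into itself. Let $z$ be its fixed point and let $\lambda=\lambda_0^2$. Then $z+\lambda^s(V-z)\subset V$ for all integers $s\ge0$.

By the first paragraph and compactness of the sphere, there is a finite set $Y\subset V-z$ such that each unit vector $\xi$ has $b\xi>1$ for some $b\in Y$. Let $\beta=\max_{b\in Y}|b|$. Given $|y|\ge\beta^2$, choose $b$ for the direction of $y$, and choose $t=\lambda^s$ with $|y|/(\lambda\beta^2)<t\le|y|/\beta^2$. Then
\[
|y-tb|^2\le|y|^2-2t|y|+t^2\beta^2\le\Big(1-\frac1{\lambda\beta^2}\Big)|y|^2.
\]
The vector $z+tb-e_i$ belongs to $V-e_i$ and differs from $tb$ by a fixed vector. So, whenever $|y|$ is large, subtracting an element of $V-e_i$ shrinks $|y|$ by a fixed factor less than one. After $O(\log(2+|y|))$ subtractions the remainder is bounded. We pad the sum with $0\in V-e_i$.
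\end{proof}

Let $E$ be the set of all numbers $\sum_{w\in P}\pm a(w)$, where $P$ is a finite prefix-free set of closed walks at $i$ and the signs are arbitrary. Concatenation of walks shows that
\begin{equation}\label{Eprops}
0,\pm1\in E,\qquad E\cdot E\subset E,\qquad\gamma^k(\underbrace{E+\dots+E}_{2^k})\subset E.
\end{equation}

\begin{lemma}\textbf{\emph{(A Small Multiplier)}}\label{small}
The set $E$ contains a number $\eta$ with $0<\eta<1$.
\end{lemma}

\begin{proof}
Suppose that every nonzero element of $E$ has modulus at least one. We show that $A$ is of Pisot type.

Fix $\lambda\in E\setminus\{0\}$ and put $\kappa=\log_2|\gamma|\ge0$. If $g\in\Z[x]$ has coefficient norm $\|g\|_1\le2^k$, then $\gamma^kg(\lambda)\in E$ by \eqref{Eprops}. Hence either $g(\lambda)=0$ or $|g(\lambda)|\ge(2\|g\|_1)^{-\kappa}$. Let $N(H,\ell)$ count the distinct values $g(\lambda)$, where $g\in\Z[x]$ has degree less than $\ell$ and coefficients in $[-H,H]$. These values are $(4H\ell)^{-\kappa}$-separated and have modulus at most $H\ell|\lambda|^\ell$. Therefore
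\begin{equation}\label{count}
\limsup_{\ell\to\infty}N(H,\ell)^{1/\ell}\le|\lambda|\qquad\text{for every }H.
\end{equation}
A transcendental $\lambda$ would have $N(H,\ell)=(2H+1)^\ell$, so $\lambda$ is algebraic.

Let $f\in\Z[x]$ be its primitive minimal polynomial, of degree $\nu$. The Mahler measure $M(f)$ is the modulus of the leading coefficient times the product of $\max(1,|\lambda'|)$ over the roots $\lambda'$. We use Landau's inequality, which states that $\|g\|_2\ge M(g)$ for every polynomial $g$.

Let $T$ be the $\ell\times(\ell+\nu)$ matrix whose rows are the coefficient vectors of $f,xf,\dots,x^{\ell-1}f$. The distance from a row to the span of the earlier rows is $\|qf\|_2$ for some monic real polynomial $q$, so it is at least $M(qf)\ge M(f)$. Thus $\det(TT^{\top})\ge M(f)^{2\ell}$. By the Cauchy-Binet formula, some set $J$ of $\ell$ columns has
\[
|\det T_J|\ge M(f)^\ell\binom{\ell+\nu}{\nu}^{-1/2}.
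\]
The parallelepiped $\{tT_J:t\in[0,1)^\ell\}$ contains $|\det T_J|$ integer points. Regard these as polynomials with coefficients in the positions $J$. Their coefficients are bounded by $\|f\|_1$.

These polynomials take distinct values at $\lambda$. Indeed, suppose that $tT_J$ and $t'T_J$ take the same value. By Gauss's lemma their difference is an integer combination of the rows of $T$. Restricting to the columns $J$ gives $t-t'\in\Z^\ell$, so $t=t'$. Hence $N(\|f\|_1,\ell+\nu)\ge|\det T_J|$, and \eqref{count} gives $M(f)\le|\lambda|$. We conclude that
\begin{equation}\label{PS}
\text{each $\lambda\in E$ is an algebraic integer whose other conjugates have modulus at most $1$.}
\end{equation}

Let $\omega$ be the weight of a cycle, and let $\tau$ be the weight of a closed walk at $i$ that meets this cycle. Then $\tau\omega^k\in E$ for all $k\ge0$. So $\omega$ is algebraic, and $K$ is a number field generated by $E$. Moreover $\Z[\omega]\subset\tau^{-1}\mathcal O_K$ is a finitely generated group, where $\mathcal O_K$ is the ring of integers of $K$. So $\omega$ is an algebraic integer.

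Finally, suppose that $\rho(|\sigma A|)>1$ for an embedding $\sigma$. The sum of $|\sigma a(w)|$ over closed walks at $i$ of length $\ell$ is unbounded in $\ell$. Choosing signs according to the real parts or the imaginary parts, we find $\lambda\in E$ with $|\sigma\lambda|$ arbitrarily large. Given $\tau\in E\setminus\{0\}$, choose $\lambda$ so that both $|\sigma\lambda|>1$ and $|\sigma(\lambda\tau)|>1$. By \eqref{PS}, $\sigma$ fixes $\lambda$ and $\lambda\tau$, and hence fixes $\tau$. So $\sigma$ is the inclusion. Thus $A$ is of Pisot type, which is a contradiction.
\end{proof}

We can now prove Theorem \ref{linear}.

\begin{proof}
The exceptional case follows from Proposition \ref{terms} and Lemma \ref{obstruct}. Let $A$ be nonexceptional.

Choose walks $w_j$ from $i$ to $j$. The vectors $f_j=a(w_j)e_j(I-A)$ form a basis of $\R^n$, and they lie in $V-V$ by \eqref{subst}. Write $\eta=\sum_{w\in P}\pm a(w)$ as in Lemma \ref{small}. Given $v,v'\in V$, substitute in \eqref{subst} the vector $v$ at the walks with a plus sign and $v'$ at the others. Then do the opposite. The two resulting elements of $V$ differ by $\eta(v-v')$ and have norm at most $C\max(1,|v|,|v'|)$. By induction on $s$,
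\[
\eta^sf_j=v_{s,j}-v'_{s,j},\qquad v_{s,j},v'_{s,j}\in V,\qquad|v_{s,j}|,|v'_{s,j}|\le C^{s+1}.
\]

Fix an integer $b\ge1/\eta$ so large that $\Pi=\{\sum_jt_jf_j:0\le t_j\le b\}$ contains a closed ball of radius $C_0$, and let $y_0$ be the center of this ball. Fix a positive integer $\ell$ with $|\gamma|\eta^\ell<1$. For $k\ge1$ put
\[
N_k=nb(\ell k+1),\qquad z_k=b\sum_{j=1}^n\sum_{s=0}^{\ell k}v'_{s,j}.
\]
Take $b_{s,j}\in\{0,\dots,b\}$ copies of $v_{s,j}$ and $b-b_{s,j}$ copies of $v'_{s,j}$. These $N_k$ elements of $V$ have sum $z_k+\sum_{s,j}b_{s,j}\eta^sf_j$. By greedy expansion of each $t_j$, such sums come within $C\eta^{\ell k}$ of every point of $z_k+\Pi$.

Now let $x\in\R^n$ be arbitrary, and put
\[
y=\gamma^{-k}(x-c_k)-z_k-y_0-(2^k-N_k)e_i.
\]
Then $\log(2+|y|)=O(k)$. For large $k$, Lemma \ref{coarse} therefore gives a sum $\Sigma$ of $2^k-N_k$ elements of $V$ with $\gamma^{-k}(x-c_k)-\Sigma\in z_k+\Pi$. Adding $N_k$ elements as above and using \eqref{sums}, we find a point of $V$ within $C(|\gamma|\eta^\ell)^k$ of $x$. So $V_i$ is dense, for every $i$.

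For general $m$, the closure $\overline{V_j^m}$ now contains every vector supported on one of the $m$ blocks of variables. Also $\sum_wa(w)\overline{V^m_{j(w)}}\subset\overline{V_i^m}$, where the sum is over all walks from $i$ of a given length. For a suitable length there are at least $m$ such walks, so $\overline{V_i^m}=\R^{nm}$. Removing the $m$ variables leaves a dense set of proper terms, and Proposition \ref{terms} completes the proof.
\end{proof}

\subsection{Appendix C}

Here we prove the results of Section \ref{sec:4}. Translate so that $\x^*=\mathbf0$. By the chain rule, the gradient at the origin of a term of $F$ is the corresponding term of the linear network $A$.

Let $Z\subset\R^{nm}$ be a compact box with the origin in its interior. Let $C_0^r(Z)$ be the space of $C^r$ functions on $Z$ that vanish at the origin, and let $\cC_i$ be the closure of $\cT_i^m$ in this space. Inequalities between functions are meant pointwise on $Z$. Composition with a smooth function is continuous on $C^r(Z)$. So if each variable of type $j$ in a term of type $i$ is replaced by an element of $\cC_j$, the result lies in $\cC_i$. This holds for terms of any memory.

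\begin{lemma}\textbf{\emph{(Approximation of Small Functions)}}\label{key}
Let $A$ be nonexceptional. Suppose that $r=1$ and $F$ is not odd, or that $r\ge2$ and $F$ is not odd to second order. Then there is $\delta_0>0$, independent of $m$ and $Z$, with the following property. Assume that
\begin{itemize}
\item[(H1)] $0\in\cC_j$ for all $j$, and
\item[(H2)] there are $nm$ functions in $\bigcup_j\cC_j$, each of modulus at most $\delta_0$, that together form the restriction to $Z$ of a smooth diffeomorphism between open subsets of $\R^{nm}$.
\end{itemize}
Then every $\cC_i$ contains every $g\in C^r_0(Z)$ with $|g|\le\delta_0$.
\end{lemma}

\begin{proof}
The idea is to shrink signals until the network acts on them linearly, combine them, and expand the result.

\emph{Step 1: Shrinking and expanding.} An \emph{operation} is a function obtained from a term, of any memory, by setting some of its variables to zero. By Theorem \ref{linear}, the operations of type $i$ with $N$ remaining variables of prescribed types $j_1,\dots,j_N$ have gradients at the origin that are dense in $\R^N$. By (H1), such operations map $\cC_{j_1}\times\dots\times\cC_{j_N}$ into $\cC_i$.

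For each $i$, choose operations $\alpha_i$ and $\beta_i$ of type $i$, in one variable of type $i$, with
\[
\lambda_i=\alpha_i'(0)\in(0,1),\qquad\mu_i=\beta_i'(0)>1.
\]
They extend holomorphically near $0$. Koenigs' theorem \cite[\S8]{Milnor} states that a holomorphic germ fixing $0$, with multiplier of modulus neither $0$ nor $1$, is conjugate to its linear part by a holomorphic germ tangent to the identity. So there are such germs with $\phi_i\circ\alpha_i=\lambda_i\phi_i$ and $\beta_i(\psi_i(y))=\psi_i(\mu_iy)$. With superscripts on $\alpha_i,\beta_i$ denoting iteration, these identities give
\begin{equation}\label{koenigs}
\lambda_i^{-k}\alpha_i^k(y)\to\phi_i(y),\qquad\beta_i^k(\mu_i^{-k}y)\to\psi_i(y)
\end{equation}
uniformly near $0$. In particular $\phi_i$ and $\psi_i$ are real on the real axis.

Choose $\delta>0$ so that \eqref{koenigs} holds uniformly on the complex disc $|y|\le3\delta$, and so that $\phi_i',\psi_i'>0$ on $[-3\delta,3\delta]$. Choose $\delta_0\in(0,\delta)$ with $[-\delta_0,\delta_0]\subset\psi_i((-\delta,\delta))$ for all $i$. These choices depend only on $F$.

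\emph{Step 2: Linear combinations.} Let $\cS\subset C_0^r(Z)$ be the closed linear span of the functions $\phi_j(u)$, where $1\le j\le n$, $u\in\cC_j$, and $|u|\le\delta$. We claim that
\begin{equation}\label{output}
w\in\cS,\ |w|<\delta\quad\Longrightarrow\quad\psi_i(w)\in\cC_i\ \text{ for all }i.
\end{equation}
By continuity it suffices to treat a finite sum $w=\sum_{s=1}^N\theta_s\phi_{j_s}(u_s)$. For each $k$ choose integers $k_s$ with $\mu_i^k\lambda_{j_s}^{k_s}\in[\lambda_{j_s},1]$. Then $k_s\to\infty$, and along a subsequence these products converge to limits $\kappa_s>0$.

Choose an operation $t$ of type $i$, in variables of types $j_1,\dots,j_N$, whose gradient $(\ell_s)$ makes each $\ell_s\kappa_s$ close to $\theta_s$. We require that $w'=\sum_s\ell_s\kappa_s\phi_{j_s}(u_s)$ still satisfies $|w'|<\delta$. Keep $t$ fixed. Since $\alpha_{j_s}^{k_s}(y_s)=O(\mu_i^{-k})$, along the subsequence we have
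\[
\mu_i^k\,t\big(\alpha_{j_1}^{k_1}(y_1),\dots,\alpha_{j_N}^{k_N}(y_N)\big)\to\sum_s\ell_s\kappa_s\phi_{j_s}(y_s)
\]
uniformly on the complex polydisc of radius $3\delta$. By Cauchy's estimates, this limit and \eqref{koenigs} hold with all derivatives on smaller polydiscs. Hence the functions
\[
\beta_i^k\Big(t\big(\alpha_{j_1}^{k_1}(u_1),\dots,\alpha_{j_N}^{k_N}(u_N)\big)\Big)\in\cC_i
\]
converge to $\psi_i(w')$ in $C^r(Z)$. Letting $w'$ tend to $w$ proves \eqref{output}.

\emph{Step 3: Products.} Let $\phi$ and $\psi$ be the elementwise maps with components $\phi_i$ and $\psi_i$. Put $G=\phi\circ\psi$ and $H=\phi\circ F\circ\psi$. By \eqref{output} and the definition of $\cS$, every component of $G$ and of $H$ sends $n$-tuples of sufficiently small elements of $\cS$ into $\cS$.

Now $G^{-1}\circ H=\psi^{-1}\circ F\circ\psi$ is the network written in elementwise coordinates. If $r=1$ it is not odd, so $G$ and $H$ are not both odd. If $r\ge2$ it has quadratic terms, so $G$ or $H$ does. Thus some component of $G$ or $H$ has a nonzero homogeneous part of even degree $q+1$, and we may take $q=1$ when $r\ge2$.

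Restrict this component to a real line through the origin on which that part does not vanish. This gives an analytic function $f$ of one variable with $f^{(q+1)}(0)\ne0$, such that $f(\tau w)\in\cS$ for each $w\in\cS$ and all small real $\tau$. The curve $\tau\mapsto f(\tau w)$ is a convergent power series in the Banach algebra $C^r(Z)$, with values in the closed subspace $\cS$. Its coefficients therefore lie in $\cS$, and so $w^{q+1}\in\cS$. By polarization, $\cS$ contains the product of any $q+1$ of its elements. By induction, $w^{1+kq}\in\cS$ for all $k\ge0$.

If $q=1$ we have $w^2\in\cS$. Otherwise $r=1$, and we argue as follows. Since $q$ is odd, $y\mapsto y^q$ is a homeomorphism of $\R$. By the Weierstrass theorem, $2y$ is a uniform limit of polynomials in $y^q$ on any compact interval. Integrating from $0$ shows that $y^2$ is a $C^1$ limit of linear combinations of the powers $y^{1+kq}$. So again $w^2\in\cS$. In both cases $\cS$ is closed under multiplication.

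\emph{Step 4: All functions.} Compose each function in (H2) with the appropriate $\phi_j$. The results lie in $\cS$ and form the restriction of a smooth diffeomorphism $z$, defined near $Z$, with $z(0)=0$. By Step 3, $\cS$ contains every polynomial in $z$ without constant term.

Let $g$ be smooth near $Z$ with $g(0)=0$. Then $g\circ z^{-1}$ is a $C^r$ limit of polynomials near the compact set $z(Z)$. Their constant terms tend to zero and may be dropped, so $g\in\cS$. Such functions are dense, and therefore $\cS=C_0^r(Z)$. Finally, if $g\in C_0^r(Z)$ and $|g|\le\delta_0$, apply \eqref{output} to $w=\psi_i^{-1}(g)$.
\end{proof}

Return maps are made of proper terms, but this is no restriction below. If $g\in\cC_i$ is not a variable, the terms that approximate it are eventually proper. If a target $g$ is a variable, we approximate $(1-\tau)g$ instead and let $\tau\downarrow0$.

We now prove Main Result \ref{local}.

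\begin{proof}
\emph{Sufficiency.} By Theorem \ref{linear} there is a return map $R_0$ with memory $1$ and $\|DR_0(\mathbf0)\|_\infty<\frac12$. On a small complex polydisc we have $\|R_0(\x)\|_\infty\le\frac12\|\x\|_\infty$. So $R_0^k\to0$ in $C^r(U)$, where $U=[-\delta_1,\delta_1]^n$ and $\delta_1\le\delta_0$ is small. The components of $R_0^k$ are terms, so (H1) holds on $Z=U^m$ for every $m$. The variables themselves satisfy (H2). Lemma \ref{key} and Proposition \ref{terms} show that $F$ is $C^r$-universal.

\emph{Necessity.} Suppose $F$ is $C^r$-universal with box $U$. Using a cutoff function, any smooth germ that fixes the origin extends to a smooth map $g:U\to U$ whose image lies in a prescribed neighborhood of the origin. Taking linear germs shows that the derivatives at $\mathbf0$ of the return maps with memory $1$ are dense. By Theorem \ref{linear}, $A$ is not exceptional.

Given elementwise coordinates $h$, choose $\tau$ so small that $U'=h^{-1}((-\tau,\tau)^n)$ is defined and lies in $U$. Choose $g$ with $g(U)\subset U'$ and $h\circ g\circ h^{-1}(\mathbf y)=(y_1^2,0,\dots,0)$ near $\mathbf0$.

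Suppose $h\circ F\circ h^{-1}$ is odd. By induction on terms, $h\circ R\circ h^{-1}$ is odd near $\mathbf0$ for every return map $R$ with memory $1$. If $R$ is close to $g$, then $R(U)\subset U'$, so $h\circ R\circ h^{-1}$ is analytic on $(-\tau,\tau)^n$ and hence odd on this whole cube. Then $h\circ g\circ h^{-1}$ is odd, which is false.

Suppose instead that $r\ge2$ and $h\circ F\circ h^{-1}$ has no quadratic terms. By induction on terms, no map $h\circ R\circ h^{-1}$ has quadratic terms. So $g$ is not a $C^2$ limit of return maps, which is again a contradiction.
\end{proof}

Next is Corollary \ref{hyperbolic}.

\begin{proof}
Choose $m$ with $nm\ge N$, and extend $f$ by the factor $\frac12$ in the remaining $nm-N$ directions. After a translation and a rescaling, a neighborhood of $\Lambda$ and its image lie in $U^m\setminus\{0\}$. Multiplying by a cutoff function gives a $C^1$ map $g:U^m\to U^m$ that fixes the origin and agrees with $f$ near $\Lambda$.

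The structural stability theorem \cite[Chapter 8]{Shub} states that every map sufficiently $C^1$ close to $f$ near $\Lambda$ has a nearby hyperbolic set, on which it is conjugate to $f|_\Lambda$. If $\Lambda$ is the maximal invariant set in a small isolating neighborhood, then so is the new set. For an attractor this neighborhood can be chosen to be mapped into its own interior, and that property persists. Apply this to a return map close to $g$.
\end{proof}

We finish this subsection with Main Result \ref{trichotomy}.

\begin{proof}
Parametrize a network together with a fixed point by $(\epsilon,W,\x^*)$. Then
\[
\mathbf c=\epsilon\x^*-W\tanh(\x^*),\qquad A=(1-\epsilon)I+W\operatorname{diag}(\operatorname{sech}^2x_j^*).
\]
Let $\mathcal N$ be the set of parameters where some $a_{ij}$ is zero, or $W_{11}x_1^*=0$, or $a_{11}$ is algebraic, or $\det(I-A')=0$ for a matrix $A'=[\pm a_{ij}]$. This is a countable union of zero sets of nonzero analytic functions, so it is null. Its image under the smooth map $(\epsilon,W,\x^*)\mapsto(\epsilon,W,\mathbf c)$ is also null, since the two spaces have the same dimension.

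For parameters outside this image, every fixed point avoids $\mathcal N$. Then (E1), (E3), (E5), and (E6) fail, and $\rho(|A|)\ne1$. Also $W_{11}\tanh''(x_1^*)\ne0$, so by Section \ref{sec:6} the network is not odd to second order, and hence not odd. By Main Result \ref{local}, it is $C^r$-universal exactly when (E2) and (E4) both fail.
\end{proof}

\subsection{Appendix D}

Lastly we prove Main Result \ref{global}, again with $\x^*=\mathbf0$.

\begin{proof}
By Main Result \ref{local}, Lemma \ref{key} applies to $F$. Since $\rho(A)<1$, the map $F$ contracts a small complex ball in a suitable norm. By (a) and compactness, some iterate of $F$ carries any given compact set into the interior of this ball. Hence $F^k\to0$ in $C^r$ on compact sets, which gives (H1) on $Z$. By (b), applying $F^k$ with $k$ large to each block of variables gives (H2). So every $\cC_i$ contains all $g\in C_0^r(Z)$ with $|g|\le\delta_0$.

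We next construct $B$. Let $\pi$ be a positive right eigenvector of $|A|$, and put $Q_\tau=\prod_j[-\tau\pi_j,\tau\pi_j]$. Let $s_{ij}=\pm1$ be the sign of $\partial F_i/\partial x_j$, taken as $+1$ if this derivative is zero. At the two vertices $\pm(s_{ij}\tau\pi_j)_j$, the function $F_i$ equals $\pm\rho(|A|)\tau\pi_i+O(\tau^2)$. So there are $\theta>1$ and $\tau_0>0$, with $\tau_0\pi_j\le\delta_0$ for all $j$, such that
\begin{equation}\label{grow}
\prod_iF_i(Q_\tau)\supset Q_{\theta\tau}\qquad\text{for }0<\tau\le\tau_0.
\end{equation}
Put $B^{(0)}=Q_{\tau_0}$ and $B^{(k+1)}=\prod_iF_i(B^{(k)})$. Each $F_i$ has nonvanishing gradient and so is an open map. By \eqref{grow} and induction, $B^{(k)}$ lies in the interior of $B^{(k+1)}$. Thus $B=\bigcup_kB^{(k)}$ is an open invariant box. Any invariant box with $\mathbf0$ in its interior contains some $Q_\tau$. By \eqref{grow} it contains $Q_{\tau_0}$, and then every $B^{(k)}$. So $B$ is the smallest such box.

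Define functions on $[-1,1]$ by
\[
\chi_{i,0}(y)=\tau_0\pi_iy,\qquad\chi_{i,k+1}(y)=F_i\big(\chi_{1,k}(s_{i1}y),\dots,\chi_{n,k}(s_{in}y)\big).
\]
By (c) and induction, $\chi_{i,k}$ fixes $0$, has positive derivative, and maps $[-1,1]$ onto the $i^{th}$ side of $B^{(k)}$. Moreover $\chi_{i,k}(u)\in\cC_i$ for every $u\in C_0^r(Z)$ with $|u|\le1$. For $k=0$ this was shown in the first paragraph, and the inductive step applies $F_i$ to elements of $\cC_1,\dots,\cC_n$.

Now let $g:Z\to B^m$ be as in the statement. Its image is compact and so lies in $(B^{(k)})^m$ for some $k$. A component $\tilde g$ of $g$ that belongs to the $i^{th}$ element can be written as $\chi_{i,k}(u)$, with $u=\chi_{i,k}^{-1}(\tilde g)\in C_0^r(Z)$ and $|u|\le1$. Hence $\tilde g\in\cC_i$, and Proposition \ref{terms} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BW} L. Bunimovich and B. Webb. Restrictions and stability of time-delayed dynamical networks. Nonlinearity 26 (2013), 2131--2156.

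\bibitem{RW} D. Reber and B. Webb. Intrinsic stability: global stability of dynamical networks and switched systems resilient to any type of time-delays. arXiv:1906.04000 (2019).

\bibitem{LW} Q. Leishman and B. Webb. Delay-independent stability of nonlinear delay differential equations via isospectral reduction. arXiv:2508.16469 (2025).

\bibitem{CM} D. Chazan and W. Miranker. Chaotic relaxation. Linear Algebra Appl. 2 (1969), 199--222.

\bibitem{Koz} V. S. Kozyakin. Algebraic unsolvability of problem of absolute stability of desynchronized systems revisited. arXiv:1301.5409 (2013).

\bibitem{FS} E. Fridman and A. Selivanov. Using delay for control. Annu. Rev. Control Robot. Auton. Syst. 8 (2025).

\bibitem{SY} F. Stelzer and S. Yanchuk. Emulating complex networks with a single delay differential equation. arXiv:2012.12222 (2020).

\bibitem{Fit} F. Stelzer, A. R\"ohm, R. Vicente, I. Fischer, and S. Yanchuk. Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops. Nat. Commun. 12 (2021), 5164.

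\bibitem{KK} C. Kuehn and S.-V. Kuntz. The influence of the memory capacity of neural DDEs on the universal approximation property. arXiv:2505.07244 (2025).

\bibitem{GS} E. Grappolini and A. Subramoney. Beyond weights: deep learning in spiking neural networks with pure synaptic-delay training. Proc. International Conference on Neuromorphic Systems (2023).

\bibitem{Rou} G. Rousseau. Completeness in finite algebras with a single operation. Proc. Amer. Math. Soc. 18 (1967), 1009--1013.

\bibitem{Pinch} R. G. E. Pinch. $a$-convexity. Math. Proc. Cambridge Philos. Soc. 97 (1985), 63--68.

\bibitem{FGH} S. Fenner, F. Green, and S. Homer. Fixed-parameter extrapolation and aperiodic order. arXiv:1212.2889.

\bibitem{Meyer} Y. Meyer. \emph{Algebraic Numbers and Harmonic Analysis.} North-Holland, 1972.

\bibitem{AK} S. Akiyama and V. Komornik. Discrete spectra and Pisot numbers. arXiv:1103.4508 (2011).

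\bibitem{BV} E. Breuillard and P. P. Varj\'u. Entropy of Bernoulli convolutions and uniform exponential growth of linear groups. J. Anal. Math. 140 (2020), 443--481.

\bibitem{Milnor} J. Milnor. \emph{Dynamics in One Complex Variable}, 3rd ed. Princeton University Press, 2006.

\bibitem{LLPS} M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks 6 (1993), 861--867.

\bibitem{Shub} M. Shub. \emph{Global Stability of Dynamical Systems.} Springer, 1987.

\end{thebibliography}

\end{document}
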